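# Exact Limits on Increasing Self-Confidence in Log-Linear Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast agents can stop listening to their neighbors and still learn almost surely, for every signal model in a given class. Signals and hypotheses are finite, the network is uniformly strongly connected, and all neighbor weights are of a common nonincreasing order $\lambda_k$. On a fixed or periodic network of diameter $d$, the log-linear rule learns every well-specified model if and only if $\sum_k(k\lambda_k)^d=\infty$. If the private likelihoods may be raised to common deterministic powers, the limit moves to $\liminf_k\frac{\log k}{k}\log\frac1{\lambda_k}=0$, and no choice of powers goes further. We also find the corresponding pairs of exact conditions for misspecified models without conflict, and for the push-sum rule with conflicting hypotheses.

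## I. INTRODUCTION

In non-Bayesian social learning, agents on a network try to identify an unknown state by repeatedly pooling their neighbors' beliefs and incorporating a private signal [2], [3]. Most convergence results assume that the weights given to neighbors stay bounded away from zero. Agents with *increasing self-confidence* instead give their neighbors weights of an order $\lambda_k$ that decays with the time $k$. This behavior was studied for opinion dynamics in [4], [5].

For log-linear pooling on networks that are connected at every step, Molavi, Tahbaz-Salehi and Jadbabaie [2] proved that $k\lambda_k\to\infty$ guarantees learning. A recent extension to heterogeneous rules [6] uses the same hypothesis. Uribe and Jadbabaie [1] considered networks that are connected over blocks of $B$ steps, and allowed misspecified and conflicting models. They proposed

$$\lim_{k\to\infty}\;k\prod_{s=kB}^{(k+1)B-1}\lambda_s=\infty \tag{1}$$

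as a necessary and sufficient condition, and asked for non-asymptotic rates.

The closest earlier result on faster decay is due to Rahimian and Jadbabaie [7, Sec. 3.2]. They studied unnormalized matrices $I+\lambda_kA$ with summable $\lambda_k$ on a fixed graph, for well-specified models. They gave a sufficient condition in terms of elementary symmetric sums of the weights, without a matching converse. For $\lambda_k=k^{-\alpha}$ and diameter $d$, it reads $1<\alpha\le1+1/(d+1)$.

We find the exact limits for every nonincreasing sequence $\{\lambda_k\}$. We first treat the rules of [1]. We then allow the likelihood at time $k$ to be raised to any deterministic power, or *step size*, that is common to all agents. For $\lambda_k$ of order $k^{-\alpha}$ on a fixed or periodic network of diameter $d$, learning is guaranteed precisely in the following ranges. For comparison, (1) requires $\alpha<1/B$.

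| Signal models | Unit step sizes | Best step sizes |
|---|---|---|
| Well-specified | $\alpha\le1+\frac1d$ | every $\alpha$ |
| Possibly misspecified, without conflict | $\alpha<1+\frac1{2d}$ | $\alpha\le1+\frac1{2d}$ |
| Arbitrary (push-sum rule) | $\alpha<1$ | $\alpha\le1$ |

In the upper right entry, the boundary lies at weights $\exp(-o(k/\log k))$. Each lower bound is proved on the given network, using two hypotheses and binary signals. In particular, (1) is not necessary. The familiar condition $k\lambda_k\to\infty$ turns out to be the exact requirement for resolving conflicts with unit step sizes.

Section II sets up the model and states the main results. Section III proves sufficiency, and Section IV proves the lower bounds. Section V treats conflicting hypotheses. Section VI revisits the experiment of [1] and shows that monotonicity cannot simply be dropped. Section VII concludes.

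***Notation***: Superscripts index agents and subscripts index time. We write $\Phi_{k,t}=T_{k-1}\cdots T_t$, with $\Phi_{k,k}=I$, and $\Lambda_{k,t}=\sum_{s=t}^{k-1}\lambda_s$. The positive constants $c,C$ may change from line to line. They depend only on the network and the signal model.

## II. PROBLEM FORMULATION AND RESULTS

There are $n\ge2$ agents and a finite set of hypotheses $\Theta$. At each time $k\ge1$, agent $i$ observes a finite-valued signal $X^i_k\sim P^i$, independently across agents and times. It holds distributions $P^i_\theta$, $\theta\in\Theta$, with mass functions $p^i_\theta$. All distributions have full support. We call these data a *model*. Let

$$\Theta^*=\arg\min_\theta\sum_{i=1}^nD_{KL}(P^i\|P^i_\theta),\qquad \Theta_i^*=\arg\min_\theta D_{KL}(P^i\|P^i_\theta).$$

**Definition 1.** A model is *conflict-free* if $\bigcap_i\Theta^*_i\neq\emptyset$. It is *tie-free* if, in addition, for each $i$ all hypotheses in $\Theta_i^*$ give the same distribution $P^i_\theta$. It is *well-specified* if some $\theta^*$ satisfies $P^i_{\theta^*}=P^i$ for all $i$.

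Well-specified models are tie-free. Conflict-free models are those of [1, Assumption 2], and they satisfy $\Theta^*=\bigcap_i\Theta_i^*$.

Starting from uniform beliefs, the agents follow the log-linear rule

$$\mu^i_{k+1}(\theta)\;\propto\;p^i_\theta(X^i_{k+1})^{\gamma_{k+1}}\prod_{j=1}^n\mu^j_k(\theta)^{[T_k]_{ij}}. \tag{2}$$

The step sizes $\gamma_k>0$ are deterministic. They may depend on the network but not on the model. The name comes from the mirror-descent reading of the rule [9]. *Unit step sizes*, $\gamma_k=1$, give the rule of [1], [2]. The agents *learn* a model if $\mu^i_k(\theta)\to0$ almost surely (a.s.) for all $i$ and all $\theta\notin\Theta^*$.

A *network* is a deterministic sequence of directed graphs $\mathcal G_k$ and weight matrices $T_k$, $k\ge0$. The matrices are row-stochastic unless stated otherwise.

**Assumption 1.**

(a) There is an integer $B$ such that each *block graph* $\bigcup_{k=bB}^{(b+1)B-1}\mathcal G_k$, $b\ge0$, is strongly connected.

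(b) There are constants $\underline a,\bar a\in(0,1)$ and a nonincreasing sequence $\lambda_k\in(0,1)$ such that $[T_k]_{ii}\ge1-\bar a\lambda_k$. For $i\neq j$, we have $[T_k]_{ij}\ge\underline a\lambda_k$ if $(j,i)$ is an edge of $\mathcal G_k$, and $[T_k]_{ij}=0$ otherwise.

This is the assumption of [1] with monotonicity added.

Let $\bar d$ be the largest diameter of a block graph. Let $\underline d$ be the diameter of the *union graph* $\bigcup_k\mathcal G_k$. Then $1\le\underline d\le\bar d\le n-1$. The two coincide for fixed graphs, and for periodic graph sequences when $B$ is a period. Define

$$z_k=\min\{1,k\lambda_k\},\qquad W_d(k)=\sum_{s=1}^kz_s^d .$$

**Theorem 1.** *Let Assumption 1 hold with $\underline d=\bar d=d$, and let the agents follow (2).*

*(a) With unit step sizes, they learn every tie-free model if and only if*
$$\sum_k(k\lambda_k)^d=\infty. \tag{3}$$

*(b) There are step sizes with which they learn every tie-free model if and only if*
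$$\liminf_{k\to\infty}\frac{\log k}{k}\,\log\frac1{\lambda_k}=0. \tag{4}$$

*(c) With unit step sizes, they learn every conflict-free model if and only if*
$$\sum_m\exp\left(-\epsilon\,2^{-m}W_d(2^m)^2\right)<\infty\quad\text{for every }\epsilon>0. \tag{5}$$

*(d) There are step sizes with which they learn every conflict-free model if and only if*
$$\sum_k(k\lambda_k)^{2d}=\infty. \tag{6}$$

*In (a) and (b), "tie-free" may be replaced by "well-specified". If $\underline d<\bar d$, each condition is sufficient with $d=\bar d$ and necessary with $d=\underline d$. In particular, (b) holds for every network satisfying Assumption 1.*

Condition (5) holds if $W_d(k)/\sqrt{k\log\log k}\to\infty$, and fails if this ratio is bounded. Since a path has diameter $n-1$, the exact conditions for learning on *all* $n$-agent networks satisfying Assumption 1 are (3)–(6) with $d=n-1$.

The sequence $\lambda_k=1/(k+2)$ satisfies all four conditions for every $d$, although the limit in (1) is finite. Thus the converse stated in [1, Corollary 7] does not hold.

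The second result answers the question of [1] about rates for tie-free models. Its two bounds match up to constants on fixed and periodic networks.

**Theorem 2.** *Let Assumption 1 hold, and consider (2) with unit step sizes and a tie-free model. Fix $\theta^*\in\Theta^*$, $\theta\notin\Theta^*$, an agent $i$, and $1\le d\le n-1$. Let $S=\{j:\theta\notin\Theta_j^*\}$.*

*(a) Suppose some $j\in S$ has a path of length at most $d$ to $i$ in every block graph. Then for each $\rho\in(0,1)$, with probability at least $1-\rho$,*
$$\log\frac{\mu^i_k(\theta)}{\mu^i_k(\theta^*)}\le-cW_d(k)+C\log\frac2\rho\qquad\text{for all }k.$$

*(b) Suppose every path from $S$ to $i$ in the union graph has length at least $d$. Then for all signal realizations,*
$$\log\frac{\mu^i_k(\theta)}{\mu^i_k(\theta^*)}\ge-CW_d(k)\qquad\text{for all }k.$$

For example, take a fixed graph and weights of order $k^{-1-\beta}$ with $\beta>0$. The agents that reject $\theta$ are exactly those within $\lfloor1/\beta\rfloor$ hops of $S$.

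## III. CONSISTENCY UNDER RAPIDLY DECAYING WEIGHTS

Fix $\theta^*\in\Theta^*$ and $\theta\notin\Theta^*$, and define

$$x^i_k=\log\frac{\mu^i_k(\theta)}{\mu^i_k(\theta^*)},\qquad \mathcal L^i_k=\log\frac{p^i_\theta(X^i_k)}{p^i_{\theta^*}(X^i_k)},\qquad D^i=-\mathbb E\mathcal L^i_k .$$

The vectors $\mathcal L_k$ are bounded and i.i.d. Rule (2) gives

$$x_{k+1}=T_kx_k+\gamma_{k+1}\mathcal L_{k+1},\qquad x_k=\sum_{t=1}^k\gamma_t\Phi_{k,t}\mathcal L_t. \tag{7}$$

To prove learning, it suffices to show that $x^i_k\to-\infty$ a.s. In a conflict-free model, $D\ge0$ and $S=\{j:D^j>0\}$ is nonempty. In a tie-free model, we also have $\mathcal L^j_k\equiv0$ for $j\notin S$. Put $\Gamma_k=\sum_{t\le k}\gamma_t$ and $\sigma_k^2=\sum_{t\le k}\gamma_t^2$.

We first bound the influence of one agent on another. As in [7], elementary symmetric sums of the weights appear. A pigeonhole argument handles the changing graphs.

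**Lemma 3.** *Let Assumption 1 hold, with the $T_k$ all row-stochastic or all column-stochastic. Put $K=4Bn^{n+1}$. For all $t\le k$:*

*(i) $[\Phi_{k,t}]_{ii}\ge c$ for every $i$.*

*(ii) Any two rows of $\Phi_{k,t}$ (columns, in the column-stochastic case) differ by at most $Ce^{-c\Lambda_{k,t}}$ in $\ell_1$ norm.*

*(iii) If every block graph has a path of length at most $d\le n-1$ from $j$ to $i$, then $[\Phi_{k,\lfloor s/2\rfloor}]_{ij}\ge cz_s^d$ for $2K\le s\le k$.*

*Proof.* Let $i,j,d$ be as in (iii). Fix $m\in(0,1]$ and put $U=\sum_{s=t}^{k-1}\min\{\lambda_s,m\}$. We claim that

$$U\ge Km\quad\Longrightarrow\quad[\Phi_{k,t}]_{ij}\ge c\,(1-\bar a)^{\Lambda_{k,t}}\min\{1,U\}^d, \tag{8}$$

with $c$ independent of $m$.

For each block $b$ contained in $[t,k)$, let $u_b$ be the value of $\min\{\lambda_s,m\}$ at its last time. Every time in $[t+2B,k)$ lies in a block whose predecessor is contained in $[t,k)$. Monotonicity gives $U\le2Bm+B\sum_bu_b$, so $\sum_bu_b\ge U/(2B)$.

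There are at most $n^n$ simple paths from $j$ to $i$. Hence one path, of length $l\le d$, belongs to the graphs of a set $\mathcal B$ of these blocks with

$$u:=\sum_{b\in\mathcal B}u_b\ge\frac U{2Bn^n}\ge2nm .$$

Given $b_1<\dots<b_l$ in $\mathcal B$, consider a trajectory that crosses the $r$-th edge of the path during block $b_r$ and otherwise stays put. Different tuples give different terms in the expansion of $[\Phi_{k,t}]_{ij}$. Since $1-\bar a\lambda\ge(1-\bar a)^\lambda$ on $[0,1]$, each term is at least $(1-\bar a)^{\Lambda_{k,t}}\underline a^lu_{b_1}\cdots u_{b_l}$. As $u_b\le m$,

$$\sum_{b_1<\dots<b_l}u_{b_1}\cdots u_{b_l}\ge\frac1{l!}\prod_{r=0}^{l-1}(u-rm)\ge\frac{(u/2)^l}{l!}.$$

This proves (8).

Take $m=1$ and $d=n-1$ in (8). If $K\le\Lambda_{k,t}\le K+1$, all entries of $\Phi_{k,t}$ are at least some $c_0>0$. The smallest entry of a matrix cannot decrease under left multiplication by a row-stochastic matrix, or right multiplication by a column-stochastic one. So the same bound holds whenever $\Lambda_{k,t}\ge K$. If $\Lambda_{k,t}<K$, the diagonal entries are at least $(1-\bar a)^K$. This proves (i).

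The interval $[t,k)$ contains $\lfloor\Lambda_{k,t}/(K+1)\rfloor$ disjoint intervals on each of which the $\lambda_s$ sum to at least $K$. The product over each has Dobrushin coefficient at most $1-c_0$, after transposition in the column-stochastic case. Submultiplicativity gives (ii).

For (iii), let $t=\lfloor s/2\rfloor$. If $\Lambda_{k,t}\ge K$, the entry is at least $c_0$. Otherwise apply (8) with $m=\lambda_s$, for which $U\ge s\lambda_s/2\ge Km$. ∎

Each $t$ equals $\lfloor s/2\rfloor$ for two values of $s$. Thus, in a conflict-free model, if some $j\in S$ satisfies the hypothesis of (iii), then

$$\mathbb Ex^i_k\le-c\sum_{s=2K}^k\gamma_{\lfloor s/2\rfloor}z_s^d. \tag{9}$$

For unit step sizes, the right side is at most $-cW_d(k)+C$. Comparison with $\int_0^\infty e^{-cu}du$ also gives

$$\sum_{t=1}^k\lambda_te^{-c\Lambda_{k,t}}\le1+1/c. \tag{10}$$

The next two lemmas control the fluctuations. They use Hoeffding's maximal inequality [12]: independent centered variables with $|\zeta_t|\le a_t$ satisfy

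$$\mathbb P\Big(\max_{s\le k}\sum_{t\le s}\zeta_t\ge u\Big)\le\exp\Big(-\frac{u^2}{2\sum_{t\le k}a_t^2}\Big),\qquad u\ge0.$$

**Lemma 4.** *Under Assumption 1, there are stochastic vectors $\phi_t$ with $\phi_t^T=\phi_{t+1}^TT_t$ and all entries at least $c$. Moreover, for every model and all $u\ge0$,*

$$\mathbb P\Big(\max_{s\le k}\|x_s-\mathbb Ex_s\|_\infty\ge u\Big)\le C\exp(-cu^2/\sigma_k^2).$$

*Proof.* We use the standard construction of an absolute probability sequence [11]. Along a diagonal subsequence of $k$, the vector $\frac1n\mathbf 1^T\Phi_{k,t}$ converges for every $t$. Call the limit $\phi_t^T$. The recursion passes to the limit, and Lemma 3(i) gives the lower bound.

Put $\zeta_t=\gamma_t(\mathcal L_t+D)$, $Y_s=\sum_{t\le s}\zeta_t$ and $M_s=\sum_{t\le s}\phi_t^T\zeta_t$. For fixed $s$, let $R_t=\Phi_{s,t}-\mathbf 1\phi_t^T$. The vector $\phi_t^T=\phi_s^T\Phi_{s,t}$ is a convex combination of the rows of $\Phi_{s,t}$, so $\|R_t\|_\infty\le Ce^{-c\Lambda_{s,t}}$. Since $R_t=R_{t+1}T_t$,

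$$\|R_t-R_{t+1}\|_\infty\le2\lambda_t\|R_{t+1}\|_\infty\le C\lambda_te^{-c\Lambda_{s,t}} .$$

Summation by parts yields

$$x_s-\mathbb Ex_s=M_s\mathbf 1+R_sY_s+\sum_{t=1}^{s-1}(R_t-R_{t+1})Y_t .$$

By (10), the norm of this vector is at most $|M_s|+C\max_{t\le s}\|Y_t\|_\infty$. Apply Hoeffding's inequality to $\pm M$ and to the coordinates of $\pm Y$. ∎

For unit step sizes, Lemma 4 allows fluctuations of order $\sqrt k$, which may far exceed $W_d(k)$. Without ties, a maximum principle gives a stronger one-sided bound.

**Lemma 5.** *Under Assumption 1, for a tie-free model, there is a random variable $Z\in[0,\infty]$ such that $x^i_k\le Z+\frac12\mathbb Ex^i_k$ for all $i,k$, and*

$$\mathbb P(Z>u)\le n\sum_{k\ge1}\exp\left(-c(u+\Gamma_k)^2/\sigma_k^2\right),\qquad u\ge0. \tag{11}$$

*Proof.* Let $\psi_k=x_k-\frac12\mathbb Ex_k$ and $Z=\sup\{\psi^j_k:j\in S,\ k\ge0\}$. Note that $\psi_0=0$. For $i\notin S$, the number $\psi^i_{k+1}=[T_k\psi_k]_i$ is a convex combination of the entries of $\psi_k$. By induction, $\psi^i_k\le Z$ for all $i$ and $k$.

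For $j\in S$, Lemma 3(i) and $D\ge0$ give $\mathbb E\psi^j_k\le-c\Gamma_k$. By (7), $\psi^j_k$ is a sum of independent terms bounded by $C\gamma_t$. Hoeffding's inequality and a union bound give (11). ∎

*Proof of Theorem 2(a).* With unit step sizes, $(u+\Gamma_k)^2/\sigma_k^2\ge u+k$. Hence $\mathbb P(Z>u)\le Ce^{-cu}$. Combine Lemma 5 with (9). ∎

*Proof of sufficiency in Theorem 1.* Let $d=\bar d$, so that (9) holds for every agent.

(a) Condition (3) is equivalent to $W_d(k)\to\infty$. Apply Theorem 2(a) and let $\rho\to0$.

(b) Choose $2\le s_1<s_2<\cdots$ such that $\epsilon_r=\frac{\log s_r}{s_r}\log(1/\lambda_{s_r})$ decreases to zero, and put $s_0=0$. Define

$$\kappa_t=\frac{3d\,\epsilon_r}{\log s_r}\quad(s_{r-1}<t\le s_r),\qquad\gamma_t=\exp(\kappa_1+\dots+\kappa_t).$$

The sequence $\kappa_t$ is nonincreasing and $\kappa_t\log t\to0$. Since $\lfloor s_r/2\rfloor\ge s_r/3$,

$$\gamma_{\lfloor s_r/2\rfloor}\ge\exp(s_r\kappa_{s_r}/3)=\lambda_{s_r}^{-d}\ge z_{s_r}^{-d}.$$

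So infinitely many terms in (9) are at least one, and $\mathbb Ex^i_k\to-\infty$.

Fix $M>0$. For large $k$ and $k-M\log k\le t\le k$, we have $\gamma_t/\gamma_k\ge\exp(-M\kappa_{\lfloor k/2\rfloor}\log k)\ge1/2$. As $\gamma_t$ is increasing,

$$\Gamma_k^2/\sigma_k^2\ge\Gamma_k/\gamma_k\ge\tfrac M2\log k .$$

Since $M$ is arbitrary, the series in (11) converges at $u=0$. By dominated convergence, it tends to zero as $u\to\infty$. Thus $Z<\infty$ a.s., and Lemma 5 gives $x^i_k\to-\infty$ a.s.

(c) Fix $\delta>0$. By (5), Lemma 4 and the Borel–Cantelli lemma, a.s. for all large $m$,

$$\max_{k\le2^{m+1}}\|x_k-\mathbb Ex_k\|_\infty<\delta W_d(2^m).$$

Hence $x_k-\mathbb Ex_k=o(W_d(k))$ a.s. Condition (5) also forces $W_d(k)\to\infty$, so (9) gives the result.

(d) Let $a_t=z_{2t}^d+z_{2t+1}^d$. Condition (6) gives $\sum_ta_t^2=\infty$. Take $\gamma_t=a_t/\sum_{r\le t}a_r^2$. By the Abel–Dini theorem, $\sum_t\gamma_ta_t=\infty$ and $\sum_t\gamma_t^2<\infty$. The first fact and (9) give $\mathbb Ex^i_k\to-\infty$. The second fact and Lemma 4 show that $x_k-\mathbb Ex_k$ is a.s. bounded. ∎

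## IV. CONVERSE RESULTS FOR THEOREMS 1 AND 2

All counterexamples have $\Theta=\{\theta^*,\theta\}$, $\Theta^*=\{\theta^*\}$, and signals in $\{-1,1\}$. Learning is then equivalent to $x^i_k\to-\infty$ a.s. for every $i$.

For $h\ge0$ and $|b|<1$, an agent has *type* $(h,b)$ if its signals have mean $-b$ and

$$p_\theta(x)\propto e^{hx/2},\qquad p_{\theta^*}(x)\propto e^{-hx/2}.$$

Such an agent has $\mathcal L_k=hX_k$ and $D=hb$. We use three special types:

- An *informed agent of strength* $h>0$ has type $(h,\tanh(h/2))$. Its signals follow $P_{\theta^*}$.
- An *uninformed* agent has type $(0,0)$. Its signals also follow $P_{\theta^*}$.
- A *tied* agent has type $(1,0)$. The two hypotheses fit its signals equally well.

The first lemma shows that the influence bound of Lemma 3 is tight after summation over time.

**Lemma 6.** *Let Assumption 1 hold, and let the distance from $j$ to $i$ in the union graph be at least $d\ge1$. Then, for $q\in\{1,2\}$,*

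$$\sum_{t=1}^k\big([\Phi_{k,t}]_{ij}\big)^q\le CW_{qd}(k),$$

*where $C$ depends only on $d$.*

*Proof.* Following [4] and [1], write $T_s=(1-\lambda_s)I+\lambda_sA_s$ with $A_s$ stochastic. Then $\Phi_{k,t}$ is the expectation of a product whose factors independently equal $A_s$ with probability $\lambda_s$, and $I$ otherwise. The $(i,j)$ entry of this product vanishes unless at least $d$ of the $A_s$ are chosen. A union bound gives $[\Phi_{k,t}]_{ij}\le\min\{1,\Lambda_{k,t}\}^d$.

The rest is a dyadic form of Hardy's inequality. Put $p=qd$. Let $f_m=z_{2^m}$ if $2^m\le k$, and $f_m=0$ otherwise. For $2^l\le t<2^{l+1}$ with $t\le k$, monotonicity gives $\min\{1,\Lambda_{k,t}\}\le\sum_{r\ge0}f_{l+r}$. By Minkowski's inequality,

$$\Big(\sum_{l\ge0}2^l\Big(\sum_{r\ge0}f_{l+r}\Big)^p\Big)^{1/p}\le\sum_{r\ge0}2^{-r/p}\Big(\sum_{m\ge0}2^mf_m^p\Big)^{1/p}.$$

Finally, $z_s\ge z_{2^m}/2$ for $2^{m-1}<s\le2^m$. Hence $\sum_m2^mf_m^p\le2^{p+1}W_p(k)$. ∎

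*Proof of Theorem 2(b).* Only agents in $S$ contribute to (7), and their log-likelihood ratios are bounded. Apply Lemma 6 with $q=1$. ∎

Next we bound from below the probability of a misleading stretch of signals, uniformly in the weights attached to them.

**Lemma 7.** *Let $0\le b\le\beta\le1/2$, and let $\xi_1,\dots,\xi_\ell$ be independent signs with mean $-b$. For all $w_t>0$,*

$$\mathbb P\Big(\sum_tw_t\xi_t\ge\beta\sum_tw_t\Big)\ge\frac{e^{-6\beta^2\ell}}{144}.$$

*Proof.* Let $Q$ make the signs independent with mean $\beta$. Put $Y=\sum_tw_t(\xi_t-\beta)$ and $v=\mathbb E_QY^2$. We have

$$\mathbb E_Q(\xi_t-\beta)^4=(1-\beta^2)(1+3\beta^2)\le3(1-\beta^2)^2,$$

so $\mathbb E_QY^4\le3v^2$. Hölder's inequality gives $\mathbb E_Q|Y|\ge\sqrt{v/3}$. Also $\mathbb E_Q|Y|=2\mathbb E_QY^+\le2\sqrt{v\,Q(Y\ge0)}$. Thus $Q(Y\ge0)\ge1/12$. By the Cauchy–Schwarz inequality,

$$Q(Y\ge0)^2\le\mathbb P(Y\ge0)\,\mathbb E\Big(\frac{dQ}{d\mathbb P}\Big)^2=\mathbb P(Y\ge0)\Big(1+\frac{(\beta+b)^2}{1-b^2}\Big)^\ell .$$

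The last factor is at most $e^{6\beta^2\ell}$. ∎

Growing step sizes can offset small neighbor weights, but they also make an agent discount its own past. The following lemma limits their growth, with no regularity assumption. It is related to the Borel property of summability methods [13], and its logarithmic time scale is that of the Erdős–Rényi law [14].

**Lemma 8.** *Let $w_t>0$ and $G_k=\sum_{t\le k}w_t$. Suppose that, for every $\beta\in(0,1/2]$, independent signs $\xi_t$ with mean $-\beta$ satisfy $\sum_{t\le k}w_t\xi_t\to-\infty$ a.s. Then $\log G_k=o(k/\log k)$.*

*Proof.* Clearly $G_k\to\infty$. Suppose $w_k\ge G_{k-1}$ for infinitely many $k$. Then a.s. $\xi_k=1$ for infinitely many of these $k$, and the partial sum is nonnegative at each such time. This is excluded, so $G_k\le2G_{k-1}$ for all $k$ beyond some $k_0\ge1$.

Suppose now that $\log G_k\ge\epsilon k/\log k$ for infinitely many $k$, where $\epsilon>0$. Choose $\beta\in(0,1/2]$ so small that $R=1+1/\beta$ satisfies $24\beta^2\log(2R)\le\epsilon$. Let $k_r$ be the first index with $G_{k_r}\ge RG_{k_{r-1}}$. Then $G_{k_r}\le2RG_{k_{r-1}}$.

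Consider the independent events

$$E_r=\Big\{\sum_{k_{r-1}<t\le k_r}w_t\xi_t\ge\beta\,(G_{k_r}-G_{k_{r-1}})\Big\}.$$

The right side is at least $G_{k_{r-1}}$, so the partial sum at time $k_r$ is nonnegative on $E_r$.

Take a large $k$ with $\log G_k\ge\epsilon k/\log k$. Let $N$ be the number of $r\ge1$ with $k_r\le k$. From $G_k\le(2R)^{N+1}G_{k_0}$ we get

$$N\ge\frac{\epsilon k}{2\log(2R)\log k}.$$

The first $N$ intervals have total length at most $k$. Lemma 7 and Jensen's inequality give

$$\sum_{r\le N}\mathbb P(E_r)\ge\frac N{144}e^{-6\beta^2k/N}\ge\frac N{144\sqrt k}.$$

The right side is unbounded along these $k$. By the second Borel–Cantelli lemma, infinitely many $E_r$ occur a.s., a contradiction. ∎

*Proof of necessity in Theorem 1.* Let $d=\underline d$, and choose agents such that the distance from $j$ to $i$ in the union graph is $d$. Agents whose type is not specified are uninformed.

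(a) Let $j$ be informed. The model is well-specified. If (3) fails, $W_d$ is bounded, and Theorem 2(b) shows that $i$ does not learn.

(b) Suppose the agents learn every well-specified model with step sizes $\gamma_t$. For $\beta\in(0,1/2]$, let $j$ be informed with $\tanh(h/2)=\beta$. With $\phi_t$ from Lemma 4,

$$h\sum_{t\le k}\gamma_t\phi^j_tX^j_t=\phi_k^Tx_k\to-\infty\quad\text{a.s.}$$

The weights $w_t=\gamma_t\phi^j_t\ge c\gamma_t$ do not depend on $\beta$. Lemma 8 therefore gives $\Gamma_k\le\exp(o(k/\log k))$.

If (4) fails, then $\lambda_k\le\exp(-\epsilon k/\log k)$ for some $\epsilon>0$ and all large $k$. In any one of these models, $\|x_k\|_\infty\le h\Gamma_k$. So the uninformed agent $i$ satisfies

$$\sum_k|x^i_{k+1}-x^i_k|\le2h\sum_k\lambda_k\Gamma_k<\infty,$$

and it does not learn. This is a contradiction.

For (c) and (d), let $i$ be tied and let $j$ be informed, with a small strength $h$ chosen below. The model is conflict-free, and

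$$x^i_k=\sum_{t\le k}\gamma_t[\Phi_{k,t}]_{ii}X^i_t+h\sum_{t\le k}\gamma_t[\Phi_{k,t}]_{ij}X^j_t. \tag{12}$$

The $X^i_t$ are fair signs. Let $c_1$ and $C_1$ be the constants of Lemmas 3(i) and 6. Neither depends on $h$.

(c) Suppose the series in (5) diverges for some $\epsilon$. At $k=2^m$, the second term of (12) is at least $-C_1hW_d(2^m)$. Split the first term at $t=2^{m-1}$. Let $F_m$ be the event that the part with $t\le2^{m-1}$ is nonnegative. Let $E_m$ be the event that the remaining part is at least $C_1hW_d(2^m)$. On $E_m\cap F_m$, we have $x^i_{2^m}\ge0$.

Apply Lemma 7 with $b=0$, $\ell=2^{m-1}$ and

$$\beta=\frac{C_1hW_d(2^m)}{c_12^{m-1}}\le\frac{2C_1h}{c_1}.$$

For small $h$, this gives $\mathbb P(E_m)\ge\frac1{144}\exp(-\epsilon2^{-m}W_d(2^m)^2)$ for all $m\ge1$. The $E_m$ are independent, so infinitely many occur a.s.

By symmetry, $\mathbb P(F_m)\ge1/2$. Moreover, $F_m$ is independent of $(E_r)_{r\ge m}$. Decomposing according to the last $m\in[M,M']$ for which $E_m$ occurs, we obtain

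$$\mathbb P\Big(\bigcup_{m=M}^{M'}(E_m\cap F_m)\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{m=M}^{M'}E_m\Big).$$

Let $M'\to\infty$ and then $M\to\infty$. With probability at least $1/2$, we have $x^i_k\ge0$ infinitely often.

(d) Suppose (6) fails, so that $W_{2d}(\infty)<\infty$, and take any step sizes. By the Cauchy–Schwarz inequality and Lemma 6, the second term of (12) has absolute value at most $h\sigma_k\sqrt{C_1W_{2d}(\infty)}$. Choose $h$ so that this is at most $c_1\sigma_k/2$.

The first term, call it $Y$, is symmetric. It satisfies $\mathbb EY^2\ge c_1^2\sigma_k^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives

$$\mathbb P(x^i_k\ge0)\ge\tfrac12\,\mathbb P\big(Y^2\ge\tfrac14\mathbb EY^2\big)\ge\tfrac3{32}$$

for every $k$. So agent $i$ does not learn, even in probability. ∎

## V. EXACT CONDITIONS WITH CONFLICTING HYPOTHESES

When the sets $\Theta_i^*$ have no common element, the outcome of (2) depends on the agents' relative influence. As in [1], we turn to the push-sum rule of [8], now with step sizes. It uses column-stochastic weights and $y_0=\mathbf 1$:

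$$y_{k+1}=T_ky_k,\qquad\mu^i_{k+1}(\theta)\propto\Big(p^i_\theta(X^i_{k+1})^{\gamma_{k+1}}\prod_j\mu^j_k(\theta)^{[T_k]_{ij}y^j_k}\Big)^{1/y^i_{k+1}}. \tag{13}$$

Here the diameter plays no role.

**Theorem 9.** *Let Assumption 1 hold with column-stochastic weights, and let the agents follow (13).*

*(a) With unit step sizes, they learn every model if and only if $k\lambda_k\to\infty$.*

*(b) There are step sizes with which they learn every model if and only if $\sum_k\lambda_k=\infty$.*

For sufficiency in (b) we take $\gamma_k=\lambda_k$, a choice familiar from consensus-plus-innovations estimation [10].

*Proof.* Redefine $x^i_k=y^i_k\log(\mu^i_k(\theta)/\mu^i_k(\theta^*))$. Then (7) holds, and $\mathbf 1^TD>0$. Also $\mathbf 1^Ty_k=n$, and $y^i_k\ge[\Phi_{k,0}]_{ii}\ge c$.

*Sufficiency.* Since $y_k=\Phi_{k,t}y_t$, the vector $y_k/n$ is a convex combination of the columns of $\Phi_{k,t}$. By Lemma 3(ii),

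$$\Big|\frac{x^i_k}{y^i_k}-\frac1n\sum_{t\le k}\gamma_t\mathbf 1^T\mathcal L_t\Big|\le C\sum_{t\le k}\gamma_te^{-c\Lambda_{k,t}} .$$

In (a), $\Lambda_{k,t}\ge(k-t)\lambda_k$, so the right side is $O(1/\lambda_k)=o(k)$. In (b), with $\gamma_t=\lambda_t$, it is bounded by (10). In both cases $\Gamma_k\to\infty$ and $\sum_t\gamma_t^2/\Gamma_t^2<\infty$. Kolmogorov's strong law gives

$$\frac{x^i_k}{y^i_k\Gamma_k}\to-\frac{\mathbf 1^TD}n<0\quad\text{a.s.}$$

*Necessity.* If $\Gamma_k$ is bounded, so are the log-belief ratios. We may therefore assume that $\Gamma_k\to\infty$. Let $v=(1,-1,0,\dots,0)^T$ and $g_k=\sum_{t\le k}\gamma_t\Phi_{k,t}v$. For $s<k$,

$$(\Gamma_k-\Gamma_s)v=g_k-g_s+\sum_{t=s}^{k-1}(I-T_t)g_t .$$

Since $\|v\|_1=2$ and $\|I-T_t\|_1\le2\lambda_t$, it follows that

$$\Gamma_k-\Gamma_s\le(1+\Lambda_{k,s})\max_{t\le k}\|g_t\|_1. \tag{14}$$

If the condition in (a) fails, take $k=2s$ along a sequence on which $s\lambda_s$ is bounded, and note that $\Lambda_{2s,s}\le s\lambda_s$. If the condition in (b) fails, take $s=0$. In either case, (14) rules out $\|g_k\|_1=o(\Gamma_k)$. The entries of $g_k$ sum to zero. Hence there are an agent $i$ and $\epsilon\in(0,1)$ with $g^i_k\ge2\epsilon\Gamma_k$ for infinitely many $k$.

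Give each agent $j$ the type $(2,b_j)$, where $2b_j=\epsilon/n-v_j$. Then $D=(\epsilon/n)\mathbf 1-v$ and $\mathbf 1^TD=\epsilon>0$, so $\Theta^*=\{\theta^*\}$. The rows of $\Phi_{k,t}$ sum to at most $n$. For the times $k$ just found, it follows that $\mathbb Ex^i_k\ge\epsilon\Gamma_k$ and $x^i_k\le2n\Gamma_k$. Thus $\mathbb P(x^i_k>0)\ge\epsilon/(2n)$ for infinitely many $k$, and agent $i$ does not learn. ∎

## VI. NUMERICAL EXAMPLES

The experiment of [1] has ten agents on a path that is present every third step. Only agent 1 is informed, with $|\mathcal L^1_k|=\log4$. For $\lambda_k=1/k$, agent 10 is reported not to have learned after $10^7$ iterations, and this is attributed to a lack of ergodicity. However, $W_9(k)$ grows linearly, so by Theorem 2 agent 10 learns exponentially fast.

A small constant in the exponent can account for the observation. Suppose each link has weight $a/s$ at the times $s=3,6,\dots$, where $a<1/2$. Influence from agent 1 must cross nine links. A union bound over crossing times, all multiples of three, gives

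$$\sum_{t=1}^k[\Phi_{k,t}]_{10,1}\le\sum_{0<s_1<\dots<s_9<k}s_1\prod_{r=1}^9\frac a{s_r}\le k\Big(\frac a3\Big)^9 .$$

The last inequality follows by summing over $s_1,\dots,s_9$ in turn. For $a=1/3$ and $k=10^7$, we get $|x^{10}_k|<0.036$. The belief of agent 10 is then within $0.01$ of one half for every realization of the signals.

The second example shows that monotonicity cannot simply be removed when $B\ge2$. Take three agents and unit step sizes. Agent 1 is informed with strength one, and the others are uninformed. For $r\ge0$:

- At time $2r$, the edges $(1,2)$ and $(2,3)$ have weight $\epsilon_r=\frac12(r+2)^{-0.8}$.
- At time $2r+1$, the edges $(3,1)$ and $(3,2)$ have weight $\eta_r=\frac12(r+2)^{-0.1}$.

Let $\lambda_k$ be twice the edge weight at time $k$. Assumption 1 holds with $B=2$, except for monotonicity. Both (1) and (3) hold.

Let $o_r=\max_ix^i_{2r}-\min_ix^i_{2r}$ and $v_r=|x^2_{2r}-x^3_{2r}|$. Both start at zero, and

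$$o_{r+1}\le(1-\eta_r)o_r+2,\qquad v_{r+1}\le(1-\eta_r)v_r+\epsilon_ro_r .$$

Induction gives $o_r\le2/\eta_r$, and then $v_r\le12(r+2)^{-0.6}$. During block $r$, the value $x^3$ changes by at most $\epsilon_rv_r\le6(r+2)^{-1.4}$. These changes are summable, so agent 3 never learns. Hence the sufficiency of (1) in [1, Theorem 1] also needs a regularity assumption on $\{\lambda_k\}$.

## VII. CONCLUSIONS AND FUTURE WORK

For neighbor weights of a common nonincreasing order, we obtained conditions for learning in three classes of models, with unit step sizes and with the best common deterministic ones. All six conditions are exact on every fixed or periodic strongly connected network. The three that do not involve the diameter are exact on every uniformly strongly connected network.

Two questions remain. The first is to find the exact form of (3), (5) and (6) for an individual network with $\underline d<\bar d$, where short paths may appear only rarely. The second is to determine how the limits change when each agent may adapt its step size to the signals it has observed.
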